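# How far the root bit can be heard in a random recursive tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random bit is broadcast from the root of a uniform random recursive tree on $n$ vertices and is flipped on each edge with probability $q$. Addario-Berry, Devroye, Lugosi, and Velona showed that, for fixed $q\notin\{1/2,1\}$, the unlabeled tree and its leaf bits allow one to estimate the root bit better than by random guessing. We determine how far this can be pushed in two directions. First, fix $q\in(0,1)\setminus\{1/2\}$ and reveal the bits of only those leaves at distance at least $k$ from the centroid. One can beat random guessing if and only if
$$k\le e(1-2q)^2\log n-\tfrac32\log\log n+O(1).$$
Across a window of constant width, the optimal risk converges to a continuous profile that runs from the risk with all bits observed to $1/2$. Second, if all leaf bits are revealed and $q\to1/2$, one can beat random guessing if and only if $(1-2q)^2\log n\ge\log\log n-\log\log\log n-O(1)$. In this window we give a formula for the limiting risk.

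**Keywords:** broadcasting problem, uniform attachment, branching random walk, critical window.

## 1. Introduction

### 1.1. Reconstruction from distant leaves

Let $T_n$ be the *uniform random recursive tree* (URRT) on $\{0,\dots,n-1\}$, in which each vertex $i\ge1$ picks its parent uniformly from $\{0,\dots,i-1\}$. The root receives a uniform bit $B_0\in\{-1,1\}$. Every other vertex copies the bit of its parent, and the copies are flipped independently with probability $q$. Throughout,
$$\theta=1-2q,\qquad p=\theta^2 .$$
A statistician sees the tree, without labels or root, and some of the bits, and has to guess $B_0$. When all bits are seen, the smallest probability of error is denoted by $R^*(n,q)$, and $R^*(q)=\limsup_n R^*(n,q)$.

This problem was introduced by Addario-Berry, Devroye, Lugosi, and Velona [1]. They prove that $q/2\le R^*(q)\le q$. When only the leaf bits are seen, they show that the asymptotic risk is at most $13q$, and that it is below $1/2$ exactly when $q\notin\{1/2,1\}$. To cover this whole range of $q$, they use rules that read one leaf close to the root.

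We ask how remote the leaves may be, and how close to $1/2$ one may take $q$. Let $v^*$ be a centroid of $T_n$, that is, a vertex whose removal leaves components of size at most $n/2$. Ties are broken at random. Write
$$R_k(n,q)$$
for the optimal risk when one sees the unlabeled tree and the bits of the leaves at distance at least $k$ from $v^*$. Thus $k=0$ is the leaf-bit problem of [1]. We measure distance from the centroid so that the set of observed vertices does not give away the root.

### 1.2. Main results

Our first result locates the last useful leaves to within a constant number of generations. Set
$$h_n=e\,p\log n-\tfrac32\log\log n .$$

> **Theorem 1.** Fix $q\in(0,1)\setminus\{1/2\}$. There is a continuous function $\Phi_q:\mathbb R\to[0,1/2)$ such that
> $$\lim_{n\to\infty}\ \sup_{k\ge0}\ \big|R_k(n,q)-\Phi_q(k-h_n)\big|=0,$$
> and
> $$\lim_{x\to-\infty}\Phi_q(x)=R^*(q),\qquad \lim_{x\to\infty}\Phi_q(x)=\frac12 .$$
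> In particular, $\limsup_n R_{k_n}(n,q)<1/2$ if and only if $k_n-h_n$ is bounded above. The same statements hold, with a possibly different $\Phi_q$, if the bits of all vertices at distance at least $k$ from $v^*$ are observed.

The height of $T_n$ is $e\log n-\frac32\log\log n+O(1)$ in probability [2]. Hence, to first order, the root bit can be heard up to a fraction $(1-2q)^2$ of the height. As long as $k-h_n\to-\infty$, the distant leaves are asymptotically as useful as all $n$ bits together.

The second result describes the singularity at $q=1/2$. For a standard normal $Z$, let
$$g(z)=\mathbb E\tanh^2(z+\sqrt z\,Z),\qquad G(y)=\log y+\int_0^y\Big(\frac1{g(z)}-\frac1z\Big)dz .$$
We show in Section 5 that $G$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. Let $\gamma_y$ be the law of $\tanh(y\xi+\sqrt y\,Z)$, where $\xi$ is an independent uniform sign. Let $\gamma_0=\delta_0$, and let $\gamma_\infty$ be uniform on $\{-1,1\}$.

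Denote by $s_v$ the almost sure limit of the fraction of vertices that descend from $v$. Let $\pi_\infty(u)$ be proportional to $\prod_v s_v/(1-s_v)$, where $v$ runs over the non-root vertices of the path from $0$ to $u$. These weights are almost surely summable (Section 2.3), so $\pi_\infty$ is a random probability distribution.

> **Theorem 2.** Let $q_n\to1/2$ and $p_n=(1-2q_n)^2$. If $p_nn^{p_n}\to\lambda\in[0,\infty]$, then
> $$\lim_{n\to\infty}R_0(n,q_n)=\frac12-\frac12\,\mathbb E\Big|\sum_{u\ge0}\pi_\infty(u)X_u\Big|,$$
> where the $X_u$ are independent of each other and of $\pi_\infty$, and have law $\gamma_y$ with $y=G^{-1}(\log\lambda)\in[0,\infty]$. The limit is $1/2$ if and only if $\lambda=0$, and it is $R^*(1/2)$ if $\lambda=\infty$.
>
> Consequently, for any $q_n\to1/2$, we have $\limsup_n R_0(n,q_n)<1/2$ if and only if
> $$p_n\log n-\log\log n+\log\log\log n$$
> is bounded below.

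In Section 2 we deduce both theorems from two propositions about trees with a known root. Section 3 collects the tools needed for these propositions, which are proved in Sections 4 and 5.

### 1.3. Related work

The work that followed [1] has concentrated on counts of bits. Desmarais, Holmgren, and Wagner [9] prove limit laws for the induced coloring. Althaus, Hartung, and Steiner [4] and Kardas, Shneer, and Wachtel [13] bound the error of the majority vote for wider classes of trees, and Briend, Devroye, and Lugosi [7] study it on recursive dags. We know of no earlier result on either window above.

For a fixed tree with a known root, Evans, Kenyon, Peres, and Schulman [10] bound the information in any set of vertices in terms of flows and conductances. See Pemantle and Peres [15] for related concave recursions, and Polyanskiy and Wu [16] for comparisons with percolation of parameter $\theta^2$. Inequality (4.3) below is a comparison of this kind. Combined with the work of Addario-Berry and Ford [2] and Aïdékon [3] on branching random walks, it explains the value of $h_n$.

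Such comparisons lose constant factors, so they do not give convergence of the risk. The difficulty is that the posterior of the root obeys a recursion on probability laws, with no closed equation for any one moment. We show that far ahead of the front the second moment has exact linear asymptotics, and that a Lindeberg replacement then determines the whole law.

The logarithmic correction goes back to Bramson [6]. Treating the leading edge as a linear problem with an absorbing boundary is a standard idea for the Fisher–KPP equation; see Hamel, Nolen, Roquejoffre, and Ryzhik [12]. Gaussian approximations of weak messages appear in Mézard and Montanari [14] and Sly [18]. For the posterior distribution of the root vertex we rely on Shah and Zaman [17] and Crane and Xu [8].

## 2. The unknown root – proof of Theorems 1 and 2

Limits are taken along arbitrary sequences of parameters, and convergence of laws is weak convergence. We write the proofs for leaves. They apply without change to the last assertion of Theorem 1.

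### 2.1. Messages

Let $\mu$ be a symmetric probability measure on $[-1,1]$. A *message with law $\mu$* about a uniform bit $B$ is a random variable $X$ whose conditional law given $B$ is $(1+Bx)\mu(dx)$. Then $X$ has law $\mu$ and $\mathbb E[B\mid X]=X$. Put
$$\chi(\mu)=\int x^2\,d\mu,\qquad \chi_4(\mu)=\int x^4\,d\mu .$$

In any rooted tree, the posterior mean $M$ of the root bit $B$, given the tree and the observed bits, is a message about $B$, by symmetry under a global sign change. The likelihood of the observed bits is proportional to $1+BM$. If the tree hangs by its root from a larger tree, its observed bits may therefore be replaced by $M$ when computing posteriors in the rest of the larger tree.

Let $\mu_{k,n}$ be the law of $M$ for $T_n$, rooted at $0$, when the childless vertices of depth at least $k$ are observed. This law includes the randomness of the tree. Negative $k$ is read as $0$.

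**Proposition 1.** *Fix $q\in(0,1)\setminus\{1/2\}$. There are laws $\mu^x$, $x\in[-\infty,\infty]$, with $\mu^{-\infty}=\gamma_\infty$ and $\mu^{\infty}=\delta_0$, such that $\mu_{k,n}\to\mu^x$ whenever $n\to\infty$ and $k-h_n\to x$.*

**Proposition 2.** *If $n\to\infty$, $q\to1/2$, and $pn^p\to\lambda\in[0,\infty]$, then $\mu_{0,n}\to\gamma_y$, where $y=G^{-1}(\log\lambda)$.*

### 2.2. Cutting the tree at its oldest vertices

We may think of the unlabeled tree as carrying uniformly random vertex names. The posterior probability $\pi_n(u)$ that $u$ is the root is proportional to the number of recursive labelings starting at $u$. By the hook formula (see [8, 17]), for adjacent $u,v$,
$$\frac{\pi_n(v)}{\pi_n(u)}=\frac{s}{n-s},\tag{2.1}$$
where $s$ is the number of vertices on $v$'s side of the edge $uv$. Given the tree, the law of the bits does not depend on which vertex is the root. Hence
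$$1-2R_k(n,q)=\mathbb E\Big|\sum_u\pi_n(u)\,\mathbb E[B_u\mid T_n,\text{observed bits}]\Big| .\tag{2.2}$$

Fix $m\ge2$ and delete the edges of $T_m$ from $T_n$. This leaves $m$ *hanging trees*, of sizes $n_0,\dots,n_{m-1}$. Given $T_m$ and the sizes, they are independent URRTs. By Pólya's urn, $(n_i/n)_i$ converges almost surely to a Dirichlet$(1,\dots,1)$ vector $(\alpha_i)_i$, independent of $T_m$.

Let $\pi_n^m$ be $\pi_n$ conditioned on $\{0,\dots,m-1\}$. Let $d_i$ be the distance from $i$ to the centroid of $T_m$ with vertex weights $n_0,\dots,n_{m-1}$. Both depend only on $T_m$ and the sizes, and both converge almost surely. Define
$$\Gamma_n(\mu_0,\dots,\mu_{m-1})=\int\Big|\Big\langle\sum_{u<m}\pi_n^m(u)B_u\prod_{i<m}(1+x_iB_i)\Big\rangle\Big|\prod_{i<m}\mu_i(dx_i),$$
where $\langle\cdot\rangle$ averages over the broadcast on $T_m$. By Bayes' formula, this is the mean absolute value of the posterior mean of $\sum_u\pi_n^m(u)B_u$, given a message with law $\mu_i$ at each vertex $i$. It is jointly continuous in $\theta$, $\pi_n^m$, and the $\mu_i$.

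**Lemma 1.** *There are numbers $\varepsilon_m\to0$ such that, for arbitrary $k=k_n$ and $q=q_n$,*
$$\limsup_{n\to\infty}\Big|1-2R_k(n,q)-\mathbb E\,\Gamma_n\big((\mu_{k-d_i,n_i})_{i<m}\big)\Big|\le\varepsilon_m .$$
*The same holds for $R^*(n,q)$ with every message law replaced by $\gamma_\infty$.*

*Proof.* With probability tending to one, all $n_i\ge2$ and the weighted centroid is unique. If also $\max_i n_i<n/2$, then the weighted centroid is $v^*$, and the $i$th hanging tree sends a message with law $\mu_{k-d_i,n_i}$. By (2.2), we may take
$$\varepsilon_m=\limsup_{n\to\infty}\Big(2\,\mathbb E\,\pi_n(\{u\ge m\})+\mathbb P\{\max_i n_i\ge n/2\}\Big).$$

Fix $\delta\in(0,1/2)$. The limiting probability that $\max_i n_i\ge\delta n$ is at most $m(1-\delta)^{m-1}$. Outside this event, removing any $u\ge m$ leaves a component larger than $(1-\delta)n$. The expected $\pi_n$-mass of the vertices with this property is the probability that the root has it. The root has on average $1/s$ subtrees of size $s$, so this probability is at most $-\log(1-\delta)+o(1)$. Let $m\to\infty$ and then $\delta\to0$. ∎

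### 2.3. Convergence of the risk

*Proof of Theorem 1.* Suppose that $k-h_n\to x\in[-\infty,\infty]$. Almost surely, $d_i$ is eventually constant and
$$k-d_i-h_{n_i}\to x-d_i-ep\log\alpha_i .$$
By Proposition 1 and bounded convergence, the expectation in Lemma 1 has a limit that depends only on $m$, $q$, and $x$. Since $\varepsilon_m\to0$, the risk $R_k(n,q)$ has a limit $\Phi_q(x)$.

For $x=\infty$ the limiting messages vanish, so $\Phi_q(\infty)=1/2$. For $x=-\infty$ they have law $\gamma_\infty$, so $\Phi_q(-\infty)=\lim_nR^*(n,q)$.

Every $x$ is a limit of numbers $k-h_n$, because $h_n\to\infty$ and $h_{n+1}-h_n\to0$. As convergence holds along every such sequence, a diagonal argument shows that $\Phi_q$ is continuous on $[-\infty,\infty]$. Compactness then gives uniformity in $k$. Finally, $\Phi_q(x)<1/2$ for $x<\infty$ by Lemma 2 below. ∎

*Proof of Theorem 2.* By (2.1), $\pi_n^m$ converges to the vector $\pi_\infty^m$ obtained by normalizing the first $m$ weights in the definition of $\pi_\infty$. For $m'>m$, we have $\mathbb E\,\pi_\infty^{m'}(\{u\ge m\})\le\varepsilon_m$. Letting $m'\to\infty$ and then $m\to\infty$ shows that the weights are almost surely summable. Thus $\pi_\infty^m\to\pi_\infty$ in $\ell^1$.

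Almost surely $p_nn_i^{p_n}\to\lambda$ for each $i$. At $\theta=0$, the bracket in $\Gamma_n$ equals $\sum_u\pi_n^m(u)x_u$. By Proposition 2, the expectation in Lemma 1 therefore tends to $\mathbb E|\sum_{u<m}\pi_\infty^m(u)X_u|$. Letting $m\to\infty$ gives the formula. The same computation with messages $\gamma_\infty$ identifies the value at $\lambda=\infty$ as $R^*(1/2)$. The sum $\sum_u\pi_\infty(u)X_u$ has positive variance exactly when $\lambda>0$.

For the last assertion, note that $pn^p$ increases with $p$ and tends to $e^c$ when $p\log n=\log\log n-\log\log\log n+c$. ∎

### 2.4. Distant leaves beat random guessing when $k\le h_n+O(1)$

For $q>1/2$, the contributions of different candidate roots to (2.2) may cancel. As in [1, Section 4], we deal with this by restricting to a favorable tree shape.

**Lemma 2.** *Fix $q\in(0,1)\setminus\{1/2\}$ and $x\in\mathbb R$. If $k\le h_n+x$, then $\limsup_nR_k(n,q)<1/2$.*

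*Proof.* Let $\delta=2/r$ and $\rho=\delta/(1-\delta)$, where the integer $r\ge8$ is so large that
$$c_0:=\frac12\Big(1-\frac{|\theta|}{1-2\delta}\Big)-\sum_{l\ge1}\Big(\frac{\rho}{|\theta|}\Big)^l>0 .$$
Root the tree at $v^*$. Let $X_v$ be the message about $B_v$ from the subtree of $v$, and put $\chi_v=\mathbb E[X_v^2\mid T_n]$. For a fixed integer $i\ge1$, call the tree *good* if every component of $T_n-v^*$ has at most $\delta n$ vertices and some $v$ at distance $i$ from $v^*$ has $\chi_v\ge1/2$. This is a property of the unlabeled tree.

We first show that, for large $i$, good trees have probability bounded away from zero. Take $m=i+r$. With probability bounded away from zero, the following all hold:

- $T_m$ consists of $r$ paths leaving $0$, one of length $i$ and the others of length one.
- The hanging trees at the $r$ ends have sizes in $[n/(2r),3n/(2r)]$.
- The other hanging trees have total size at most $n/(2r)$.

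Then $v^*=0$ and the condition on components holds. The end $v$ of the long path has a hanging tree of size $n'$, and
$$k-i-h_{n'}\le x-i+ep\log(2r)+o(1).$$
By the case $-\infty$ of Proposition 1, we can fix $i$ so that $\chi(\mu_{k-i,n'})\ge3/4$ for all large $n$. Then $\chi_v\ge1/2$ with conditional probability at least $1/2$.

Now fix a good tree and a vertex $v$ as in the definition. By (2.1), the ratios $\pi_n(u)/\pi_n(v^*)$ sum to at most $\rho^{l-1}/(1-\delta)$ over the vertices at distance $l\ge1$ from $v^*$. Within a single component they sum to at most $\rho^l$. Their total over $u\ne v^*$ is thus at most $1/(1-2\delta)$, and $\pi_n(v^*)\ge1/3$.

Let $u$ be at distance $l\ge0$ from $v^*$. If $u$ is outside the component of $v$, then $\mathbb E[B_uX_v\mid T_n]=\theta^{i+l}\chi_v$. Otherwise this expectation is at most $|\theta|^{i-l}$ in absolute value. Therefore
$$\Big|\sum_u\pi_n(u)\,\mathbb E[B_uX_v\mid T_n]\Big|\ge\frac{c_0|\theta|^i}{3}.$$
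Since $X_v$ is observable and $|X_v|\le1$, the right-hand side of (2.2) is bounded away from zero. ∎

## 3. Combining messages

In this section $|\theta|<1$. From now on, $C$ denotes constants that may depend on $q$ and on a test polynomial $\varphi$.

### 3.1. The effect of one message

Consider a finite rooted tree with messages at some vertices, conditionally independent given the bits. Let $\mathcal F$ be generated by these messages and let $M=\mathbb E[B_0\mid\mathcal F]$. Let $M'$ be the posterior mean after adding a message $X$ with law $\mu$ at a vertex $v$ of depth $d\ge1$. Part (i) below is a form of the known fact that external fields weaken influence on a tree; see Berger, Kenyon, Mossel, and Peres [5].

**Lemma 3.**

(i) *$\mathbb E(M'-M)^2\le p^d\chi(\mu)$.*

(ii) *If no other message sits at or below $v$, then for every polynomial $\varphi$ there is a number $J$, not depending on $\mu$, with $|J|\le Cp^d$ and*
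$$\big|\mathbb E\varphi(M')-\mathbb E\varphi(M)-J\chi(\mu)\big|\le Cp^d\chi_4(\mu).$$

*Proof.* Put $a=\mathbb E[B_v\mid\mathcal F]$ and $\kappa=\mathrm{Cov}(B_0,B_v\mid\mathcal F)$. Given $\mathcal F$, the message $X$ has law $(1+ax)\mu(dx)$, and Bayes' formula gives
$$M'-M=\frac{\kappa X}{1+aX}.\tag{3.1}$$

Given $\mathcal F$, the bits on the path from the root to $v$ form a Markov chain. If one of them is deterministic, then $\kappa=0$. Otherwise, two consecutive bits have a law proportional to $(1+\theta ss')(1+\alpha s)(1+\beta s')$ with $|\alpha|,|\beta|<1$. Their squared correlation is
$$p\,\frac{(1-\alpha^2)(1-\beta^2)}{(1-p\alpha^2)(1-p\beta^2)}\le p .$$
Correlations multiply along a two-state Markov chain, so $\kappa^2\le p^d(1-a^2)$. By the symmetry of $\mu$,
$$\mathbb E[(M'-M)^2\mid\mathcal F]=\kappa^2\int\frac{x^2}{1-a^2x^2}\,\mu(dx)\le p^d\chi(\mu).$$

In (ii), $|a|\le|\theta|$, so the denominator in (3.1) is bounded away from zero. Expand $\varphi$ at $M$ and integrate against $(1+ax)\mu(dx)$. The linear term vanishes. The quadratic term is $\frac12\varphi''(M)\kappa^2\chi(\mu)+O(\kappa^2\chi_4(\mu))$. The cubic term, by symmetry, and the remainder are $O(\kappa^2\chi_4(\mu))$. Take $J=\frac12\mathbb E[\varphi''(M)\kappa^2]$. ∎

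### 3.2. A Poisson number of messages

**Lemma 4.** *Let $\sigma$ be a finite symmetric measure on $[-|\theta|,|\theta|]$, and let $y=\int x^2d\sigma$. Suppose that, given a uniform bit $B$, we observe a Poisson process of intensity $(1+Bx)\sigma(dx)$. The posterior mean $M$ of $B$ satisfies*
$$\frac y{1+y}\le\mathbb EM^2\le1-e^{-y},\qquad \mathbb EM^4\le\int x^4\,d\sigma+Cy^2 .$$

*Proof.* Reveal the points at independent uniform times in $[0,1]$, and let $M_s$ be the posterior mean at time $s$. Then $M_0=0$ and
$$\frac d{ds}\mathbb E\varphi(M_s)=\mathbb E\int\Big[(1+M_sx)\,\varphi\Big(\frac{M_s+x}{1+M_sx}\Big)-\varphi(M_s)\Big]\sigma(dx).$$
For $F(s)=\mathbb EM_s^2$, this reads
$$F'(s)=\mathbb E\int\frac{(1-M_s^2)^2x^2}{1-M_s^2x^2}\,\sigma(dx).$$
Hence $y(1-F)^2\le F'\le y(1-F)$, and integration gives the first claim.

For the fourth power, the part of the integrand that is even in $x$ is a polynomial in $M_s^2$ and $x^2$, divided by $(1-M_s^2x^2)^3\ge(1-p)^3$. It vanishes at $x=0$ and equals $x^4$ at $M_s=0$. It is therefore at most $x^4+CM_s^2x^2$. Now use $\mathbb EM_s^2\le y$. ∎

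### 3.3. Continuous time

Start from a root at time $0$ and let every vertex give birth at rate one. The size at time $t$ is geometric with mean $e^t$, and given its size the tree is a URRT. The analogue of $\mu_{k,n}$ is thus
$$\nu_{k,t}=\sum_{n\ge1}e^{-t}(1-e^{-t})^{n-1}\mu_{k,n}.\tag{3.2}$$
A message $X$ about a child gives the message $\theta X$ about its parent. So $\nu_{k+1,t}$ is the law of $M$ in Lemma 4, with $\sigma$ defined by
$$\int\varphi\,d\sigma=\int_0^t\!\!\int\varphi(\theta x)\,\nu_{k,s}(dx)\,ds .\tag{3.3}$$
The next lemma lets us return to a fixed number of vertices.

**Lemma 5.** *Let $(n,k,q)$ run along a sequence with $n\to\infty$ and $\sup|\theta|<1$. Suppose that $\nu_{k,\log n+s}\to\nu^{(s)}$ for every real $s$. Then $\mu_{k,n}$ converges to a law determined by the family $(\nu^{(s)})_s$. If all $\nu^{(s)}$ are equal, the limit is their common value.*

*Proof.* We first compare $T_N$ and $T_{N'}$ for $N\le N'\le(1+\varepsilon)N$. Let $v_0$ be the root and $v_{i+1}$ the oldest child of $v_i$. Cutting the path $v_0\cdots v_j$ leaves the subtree of $v_j$ and $j$ other pieces, of sizes $z_0,\dots,z_{j-1}$. Given the sizes, the pieces are independent URRTs. Each successive split is uniform, so in $T_N$ a feasible sequence of sizes has probability
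$$\prod_{i<j}(N-1-z_0-\dots-z_{i-1})^{-1}.$$

Given $j$ and $\eta>0$, choose $\delta>0$ so that, for large $N$, the subtree of $v_j$ exists and has at least $\delta N$ vertices with probability at least $1-\eta$. For such sizes, replacing $N$ by $N'$ multiplies the above probability by at least $(1+\varepsilon/\delta)^{-j}$. The two trees can thus be coupled to agree outside the subtree of $v_j$, except with probability $\eta+j\varepsilon/\delta$. By Lemma 3(i), ignoring that subtree changes the posterior mean by at most $|\theta|^j$ in $L^2$. Hence, uniformly in $k$,
$$\Big|\int\varphi\,d\mu_{k,N}-\int\varphi\,d\mu_{k,N'}\Big|\le C_\varphi\big(|\theta|^j+\eta+j\varepsilon/\delta\big),$$
where $C_\varphi$ depends only on $\varphi$.

It follows that the bounded functions $u\mapsto\int\varphi\,d\mu_{k,\lceil un\rceil}$ are asymptotically equicontinuous on compact subsets of $(0,\infty)$. Every subsequence has a further subsequence along which they converge locally uniformly to a bounded continuous function $f$. By (3.2),
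$$\int_0^\infty f(u)\,e^{-s}\exp(-ue^{-s})\,du=\int\varphi\,d\nu^{(s)}\qquad\text{for all }s .$$
Uniqueness of Laplace transforms determines $f$, and in particular $f(1)$. If the right-hand side is constant, then $f$ equals that constant. ∎

## 4. The case of fixed $q$ – proof of Proposition 1

Here $0<p<1$ is fixed. Write $\nu_k[x]=\nu_{k,(k-x)/(ep)}$ for $x\le k$, and $\nu_k[x]=\delta_0$ for $x>k$. Put
$$w_k(x)=\chi(\nu_k[x]),\quad \bar w_k(x)=\chi_4(\nu_k[x]),\quad b_k=-\tfrac32\log k,\quad Lf(x)=\frac1e\int_{x-1}^\infty f(z)\,dz .$$
Lemma 4 and (3.3) give
$$\frac{Lw_k}{1+Lw_k}\le w_{k+1}\le1-e^{-Lw_k},\qquad \bar w_{k+1}\le p\,L\bar w_k+C(Lw_k)^2 .\tag{4.1}$$

### 4.1. Comparison with a branching random walk

Consider the branching random walk started at $0$ whose displacements $V$ form a Poisson process of intensity $1/e$ on $[-1,\infty)$. Let $u_k(x)$ be the probability that its minimum in generation $k$ is at most $-x$. Then $u_k$ is nonincreasing,
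$$u_0=\mathbf 1_{(-\infty,0]},\qquad u_{k+1}=1-e^{-Lu_k}.$$
The walk is non-lattice, $\mathbb E\sum e^{-V}=1$, $\mathbb E\sum Ve^{-V}=0$, and $\sum(1+V^2)e^{-V}$ has finite variance. These properties imply the hypotheses of Aïdékon [3, Theorem 1.1 and Corollary 3.5], whose results give
$$\liminf_{k\to\infty}u_k(b_k)>0,\qquad u_k(b_k+z)\le C(1+z)e^{-z}\quad(k\ge1,\ z\ge0).\tag{4.2}$$

We claim that
$$\frac p3\,u_k\le w_k\le u_k .\tag{4.3}$$
At time $t$, the root is childless with probability $e^{-t}$, and its number of childless children is Poisson with mean $1-e^{-t}$. So with probability at least $1/3$ there is a childless vertex of depth at most one. This proves (4.3) for $k=0$. Induction using (4.1) gives the general case, because $y/(1+cy)\ge1-e^{-y}$ for $0\le c\le1/2$ and $y\ge0$.

From (4.2) and (4.3), for all real $z$,
$$Lw_k(b_k+z)\le C(1+|z|)e^{-z_+}.\tag{4.4}$$

The following sharper estimates are proved in Section 4.3. They say that far ahead of $b_k$, the second moment is known up to a small relative error, and the fourth moment is no larger in order than that error.

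**Lemma 6.** *There are constants $C_*$ and $C$ with the following properties.*

(i) *$\bar w_k(b_k+x)\le Ce^{-x}$ for all $k\ge1$ and $x\in\mathbb R$.*

(ii) *For every $x\in\mathbb R$,*
$$\limsup_{k\to\infty,\ x'\to x}\big|w_k(b_k+x')-C_*x_+e^{-x}\big|\le Ce^{-x}.$$

### 4.2. Convergence of the posterior law

Let $(S_i)$ be the random walk whose steps are distributed as $\zeta=E-1$, where $E$ is a standard exponential variable. The steps have mean zero and variance one.

**Lemma 7.** *As $k\to\infty$ and $x'\to x\in\mathbb R$, the law $\nu_k[b_k+x']$ converges to a limit that depends only on $q$ and $x$.*

*Proof.* Run the continuous-time tree forever. For a vertex $v$ of depth $|v|$ born at time $t_v$, put $V(v)=ep\,t_v-|v|$. The displacements of the children of a vertex have intensity $1/(ep)$ on $[-1,\infty)$. Consequently, with $S_0=0$ and $v_1,\dots,v_i=v$ the ancestral line of $v$, every nonnegative $F$ satisfies
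$$\mathbb E\sum_{|v|=i}p^iF\big(V(v_1),\dots,V(v_i)\big)=\mathbb E\big[e^{S_i}F(S_1,\dots,S_i)\big].\tag{4.5}$$

Fix $j\ge1$ and $a>0$, and let $k>j$. Given the first $j$ generations, place at each $v$ of depth $j$ a message with law $\nu_{k-j}[b_k+x'+V(v)]$. All but finitely many of these messages are zero. The resulting posterior mean of $B_0$ has law $\nu_k[b_k+x']$. Make this construction for two pairs $(k_1,x_1)$ and $(k_2,x_2)$, using the same first $j$ generations.

In both constructions, discard the messages at or below each vertex $u$, $|u|\le j$, at which $V$ first drops below $-a$ along an ancestral line. The messages discarded for one such $u$ combine into a single message at $u$. By Lemma 3(i), orthogonality of martingale increments, and (4.5), the mean square change in the posterior mean is at most
$$\mathbb E\sum_up^{|u|}\le e^{-a}.$$

Next replace the remaining messages of the first construction by those of the second, one at a time. By Lemma 3(ii) and (4.5), the expectation of $\varphi$ changes in total by at most
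$$C\,\mathbb E\Big[e^{S_j}\Delta(S_j);\ \min_{i\le j}S_i\ge-a\Big],$$
where
$$\Delta(s)=\big|w_{k_1-j}(b_{k_1}+x_1+s)-w_{k_2-j}(b_{k_2}+x_2+s)\big|+\sum_{l=1}^2\bar w_{k_l-j}(b_{k_l}+x_l+s).$$

Let $k_1,k_2\to\infty$ and $x_1,x_2\to x$. Since $b_k-b_{k-j}\to0$, Lemma 6 gives $\limsup e^s\Delta(s)\le Ce^{-x}$ for every $s$. By (4.2) and (4.3), $e^s\Delta(s)$ is dominated by a constant multiple of $1+|s|$. The reverse Fatou lemma yields
$$\limsup\Big|\int\varphi\,d\nu_{k_1}[b_{k_1}+x_1]-\int\varphi\,d\nu_{k_2}[b_{k_2}+x_2]\Big|\le Ce^{-a/2}+Ce^{-x}\,\mathbb P\Big\{\min_{i\le j}S_i\ge-a\Big\}.$$
Here $C$ depends on neither $j$ nor $a$. The walk is centered, so the last probability tends to zero as $j\to\infty$. Letting $a\to\infty$ afterwards shows that all moments converge. ∎

*Proof of Proposition 1.* For fixed $s$, write
$$\nu_{k,\log n+s}=\nu_k[b_k+z],\qquad z=k-ep(\log n+s)-b_k .$$
If $k\sim ep\log n$, then
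$$z=k-h_n+\tfrac32\log(ep)-ep\,s+o(1).$$
For finite $x$, the proposition now follows from Lemmas 7 and 5.

For $x=\pm\infty$, by Lemma 5 it suffices to show that $\chi(\nu_{k,\log n+s})$ tends to $0$ or to $1$, respectively. This quantity is nonincreasing in $k$, so we may assume that $k\sim ep\log n$. Then $z\to\pm\infty$. If $z\to\infty$, use (4.2) and (4.3). If $z\to-\infty$, then
$$Lw_{k-1}(b_k+z)\ge\frac p{3e}\,|z|\,u_{k-1}(b_{k-1})\to\infty,$$
and (4.1) gives $w_k(b_k+z)\to1$. ∎

### 4.3. The study of the leading edge

It remains to prove Lemma 6. Start the walk at $S_0=x>0$ and let $\tau=\min\{i:S_i<0\}$. Let $K_i(x,z)$ be the density of $S_i$ on $\{\tau>i\}$, and let $\psi_i$ be the density of a sum of $i$ steps. Ford [11, Theorem 1 and Lemma 2.2] proves that, uniformly in $x>0$, $z\ge0$, and $i\ge2$,
$$K_i(x,z)=\psi_i(z-x)\Big[1-\exp\Big(-\frac{2x(z+1)}{i-1}\Big)+O\Big(\frac{1+x+z}i\Big)\Big].\tag{4.6}$$
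By Stirling's formula, $\psi_i\le Ci^{-1/2}$, and $\psi_i(z)\sim(2\pi i)^{-1/2}$ for $z=o(\sqrt i)$. In particular,
$$K_i(x,z)\le C(1+x)(1+z)\,i^{-3/2}.\tag{4.7}$$

*Proof of Lemma 6.* (i) Let $c_k=\sup_ze^z\bar w_k(b_k+z)$, which is finite. The operator $L$ fixes the function $e^{-x}$. Using (4.1) and (4.4) for $z\ge0$, and $\bar w_{k+1}\le1$ for $z<0$, we get
$$c_{k+1}\le p\,(1+1/k)^{3/2}c_k+C .$$
Since $p<1$, the sequence $(c_k)$ is bounded.

(ii) The claim is trivial for $x\le0$, so let $x>0$. Put $f_k(z)=e^zw_k(z)$. Since $e^zLw_k(z)=\mathbb Ef_k(z+\zeta)$, (4.1) gives
$$f_{k+1}(z)=\mathbb Ef_k(z+\zeta)-r_k(z),\qquad 0\le r_k(z)\le e^z\big(Lw_k(z)\big)^2.\tag{4.8}$$
By (4.4),
$$r_k(b_k+z)\le Ck^{-3/2}e^{-|z|/2}.\tag{4.9}$$

We first find a quantity that is almost conserved. Let $A_k=\int zf_k(z)\,dz$. The integral converges because $f_k(z)\le e^z\mathbf 1_{z\le k}$. As $\mathbb E\zeta=0$,
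$$|A_{k+1}-A_k|=\Big|\int z\,r_k(z)\,dz\Big|\le Ck^{-3/2}\log(k+1).$$
Thus $A_k$ has a finite limit $A$, and $\int z_+f_k(z)\,dz\le A_k+1$ is bounded. By (4.2) and (4.3), the integral of $f_k$ over $(-\infty,\sqrt k]$ is at most $Ck^{-1/2}$. Markov's inequality bounds the rest, so
$$\int f_k(z)\,dz\le Ck^{-1/2}.\tag{4.10}$$

Now let $b=b_k$, $j=\lceil\log^4k\rceil$, $N=k-j$, and $S_0=x'>0$. Iterating (4.8) up to time $\min(\tau,N)$ gives
$$f_k(b+x')=\mathbb E[f_j(b+S_N);\tau>N]+\mathbb E[f_{k-\tau}(b+S_\tau);\tau\le N]-\sum_{i<N}\mathbb E[r_{k-1-i}(b+S_i);\tau>i].\tag{4.11}$$
The second term lies between $0$ and $e^b=k^{-3/2}$.

In the third term, consider first $i\le k/2$. Then $|b_{k-1-i}-b|\le C$, so by (4.9) these indices contribute at most
$$Ck^{-3/2}\,\mathbb E\sum_{i<\tau}e^{-S_i/2}.$$
Put $c=\mathbb Ee^{-\zeta/2}-1=\frac23\sqrt e-1>0$. The process $e^{-S_i/2}$ has conditional mean increments $c\,e^{-S_i/2}$, and when stopped at $\tau$ it is bounded by $\sqrt e$. The expected sum is therefore at most $\sqrt e/c$, whatever the starting point. By (4.7) and (4.9), the indices $i>k/2$ contribute at most
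$$C(1+x')k^{-3/2}\sum_{l\ge j}l^{-3/2}\log k=o(k^{-3/2}).$$

In the first term of (4.11), $f_j(b+z)$ vanishes for $z>j-b=O(\log^4k)$. For $0\le z\le j-b$, (4.6) gives, uniformly in $z$,
$$K_N(x',z)=(1+o(1))\sqrt{2/\pi}\;k^{-3/2}\big[x'z+O(1+x+z)\big].$$
By (4.10), $\int f_j\to0$ and $b\int f_j\to0$. Hence
$$\int_0^\infty zf_j(b+z)\,dz=A_j-b\int f_j(z)\,dz+\int(b-z)_+f_j(z)\,dz\longrightarrow A,$$
because the last integral is at most $e^b$. The first term of (4.11) is thus
$$k^{-3/2}\big(\sqrt{2/\pi}\,Ax+O(1)+o(1)\big),$$
where the $O(1)$ does not depend on $x$. Since $f_k(b+x')=k^{-3/2}e^{x'}w_k(b+x')$, part (ii) follows with $C_*=\sqrt{2/\pi}\,A$. ∎

## 5. The case $q\to1/2$ – proof of Proposition 2

If $p=0$, then $\mu_{0,n}=\delta_0$ for $n\ge2$. We may therefore assume that $p>0$ and $p\to0$.

The children of the root send messages as in Lemma 4, with $\sigma$ given by (3.3) for $k=0$. Let $F(t)$ be the second moment of the resulting posterior mean, and put
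$$y(t)=\int x^2\,d\sigma=p\int_0^t\chi(\nu_{0,s})\,ds .$$
With probability $e^{-t}$ the root is childless. It is then observed, and its posterior mean is $\pm1$ instead of $0$. Hence
$$y'(t)=p\big(e^{-t}+F(t)\big),\qquad \frac{y(t)}{1+y(t)}\le F(t)\le y(t).\tag{5.1}$$
In particular, $y$ increases strictly from $0$ to $\infty$. Denote its inverse by $t(z)$.

### 5.1. The Gaussian approximation

Suppose that $p\to0$ and $y(t)\to z\in(0,\infty)$. Then $t\to\infty$, because $y(t)\le pt$. The posterior mean given the children's messages $x_i$ is $\tanh H$, where $H=\sum_i\operatorname{artanh}x_i$.

Given $B_0=1$, the variable $H$ is compound Poisson, with jumps bounded by $\operatorname{artanh}|\theta|\to0$. Its mean $\int x\operatorname{artanh}x\,d\sigma$ and its variance $\int\operatorname{artanh}^2x\,d\sigma$ both tend to $z$. So $H$ is asymptotically normal with mean and variance $z$. Therefore
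$$\nu_{0,t}\to\gamma_z,\qquad F(t)\to g(z).\tag{5.2}$$

Taking $t=t(z)$ and using (5.1), we get $0\le1/g(z)-1/z\le1$. Thus $G$ is well defined and $G(0+)=-\infty$. Since $G'=1/g\ge1$, it is an increasing bijection onto $\mathbb R$.

### 5.2. The time needed to reach a given signal strength

Let $t_0=p^{-1/2}$. By (5.1) and Gronwall's inequality,
$$p(1-e^{-t_0})\le y(t_0)\le pe^{pt_0}.$$
So $y(t_0)\sim p$, and $F(t)\ge p/2$ for all $t\ge t_0$ when $p$ is small. For fixed $Y>0$, dividing the equation in (5.1) by $F$ gives
$$\int_{t_0}^{t(Y)}\frac{y'(t)}{F(t)}\,dt=p\,t(Y)-pt_0+O(e^{-t_0})=p\,t(Y)+o(1).$$
After the substitution $z=y(t)$, the left-hand side becomes
$$\log\frac Y{y(t_0)}+\int_{y(t_0)}^Y\Big(\frac1{F(t(z))}-\frac1z\Big)dz .$$
The integrand lies in $[0,1]$ by (5.1), and it tends to $1/g(z)-1/z$ by (5.2). Dominated convergence yields
$$p\,t(Y)+\log p\to G(Y)\qquad\text{for every }Y>0.\tag{5.3}$$

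Finally, fix $s$ and take $t=\log n+s$. By assumption, $pt+\log p\to\log\lambda$. By (5.3) and monotonicity,
$$y(t)\to y_*:=G^{-1}(\log\lambda)\in[0,\infty].$$
If $0<y_*<\infty$, then $\nu_{0,t}\to\gamma_{y_*}$ by (5.2). If $y_*=0$ or $y_*=\infty$, then (5.1) shows that $\chi(\nu_{0,t})$ tends to $0$ or $1$, respectively, and the same conclusion holds. The limit does not depend on $s$, so Lemma 5 gives $\mu_{0,n}\to\gamma_{y_*}$. ∎
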